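# With Open Access and Convex Latencies, Partial Altruism at Most Doubles Congestion in Series-Parallel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing some selfish drivers by altruistic ones can increase congestion. Brown (2020) measured this harm by the *perversity index*, the worst-case ratio of equilibrium total latency to its all-selfish value. He gave series-parallel networks on which the ratio grows linearly with the steepness of the latency functions. Those networks bar the altruists from one road. We determine the index for two-terminal series-parallel networks with *open access*, where every user may take every path. If a fraction $r^{\rm s}<1$ of the traffic is selfish and the rest is fully altruistic, the index is exactly $1+r^{\rm s}$ for convex latencies. It is exactly $1+r^{\rm s}/\mathrm e$ for polynomials with nonnegative coefficients and unrestricted degree. The same formulas give the worst case over all populations with altruism levels in $[0,1]$ and mean level $1-r^{\rm s}$. For the two-type population and polynomials of degree at most $p$, the index is $1+\Theta(\min\{r^{\rm s},p(1-r^{\rm s})\})$, with absolute constants. The lower bounds come from a five-edge network whose equilibrium edge loads are unique. This network also disproves a later claim that altruists never increase congestion in open-access series-parallel networks.

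## 1 Introduction

An operator of automated vehicles can instruct them to account for the delay they impose on others. If all traffic does so, equilibrium routing is optimal [1]. During any realistic transition, however, these vehicles will share the roads with selfish drivers, and a mixed population can do worse than a selfish one [3, 15]. The operator therefore needs to know how much worse the outcome can be.

Brown [2] studied this question on series-parallel networks with a selfish fraction $r^{\rm s}$ and a fully altruistic fraction $r^{\rm a}=1-r^{\rm s}$. When marginal costs are at most $\gamma$ times latencies, he gives the perversity index as

$$1+(\gamma-1)\min\{r^{\rm s},r^{\rm a}\}. \tag{1}$$

For polynomials of degree $p$ one has $\gamma=p+1$. Expression (1) is unbounded in the steepness, peaks at an even split, and can exceed the price of anarchy of selfish routing. The instances attaining it contain a road that only the selfish users may take.

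Here we ask how far (1) can be improved when all roads are open to everyone. Hill and Brown [8] claim that the harm then disappears. We show that it does not, but that it is bounded by a constant, and we find that constant. We also allow diverse altruism levels, an extension proposed as future work in both [2] and [8]. For open-access series-parallel networks, we prove the following.

1. For convex latencies and altruism levels in $[0,1]$ with mean $\bar\beta>0$, the worst-case ratio is exactly $2-\bar\beta$. For polynomials with nonnegative coefficients and unrestricted degree, it is exactly $1+(1-\bar\beta)/\mathrm e$. Brown's two-type populations are worst in both cases (Theorem 1).
2. For two-type populations and polynomials of degree at most $p$, the index exceeds $1$ by $\Theta(\min\{r^{\rm s},p\,r^{\rm a}\})$ (Theorem 2). So the term $p\,r^{\rm a}$ in (1) can be improved by at most a constant factor when altruists are rare, while the term $p\,r^{\rm s}$ loses its factor $p$.
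3. For every polynomial degree, the index is strictly below the selfish price of anarchy (Corollary 1).

## 2 Model and Related Work

### 2.1 Routing Problem

One unit of traffic travels from an origin $o$ to a destination $d$ in a directed *series-parallel* network. Such a network is built from single edges by repeatedly joining two networks in series or in parallel. We fix such a construction and call the networks occurring in it *components*. We assume *open access* throughout: every user may take every directed $o$–$d$ path.

Each edge $e$ has a latency function $\ell_e:[0,1]\to[0,\infty)$. As in [2], latencies are nondecreasing, convex and continuously differentiable. We call this class $\mathrm{Conv}$. The class $\mathrm{Poly}_p$ consists of the polynomials of degree at most $p$ with nonnegative coefficients, and $\mathrm{Poly}=\bigcup_p\mathrm{Poly}_p$.

A flow $x$ with edge loads $x_e$ has total latency

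$$\mathcal L(x)=\sum_e x_e\ell_e(x_e).$$

The *externality* of edge $e$ is $x_e\ell_e'(x_e)$, and its *marginal cost* is its latency plus its externality.

### 2.2 Heterogeneous Routing Game

Following Chen et al. [4], a user with *altruism level* $\beta\in[0,1]$ assigns to a path $P$ the cost

$$J^\beta_P(x)=\sum_{e\in P}\bigl[\ell_e(x_e)+\beta x_e\ell_e'(x_e)\bigr].$$

Level $0$ is selfish and level $1$ is fully altruistic. The users of one level form a *type*, and $\bar\beta$ denotes the population's mean level. In a *Nash flow*, each type uses only paths that minimize its cost. Nash flows exist [10].

We work with finitely many types, which loses nothing in the upper bounds. Given a Nash flow for an arbitrary distribution of levels, assign to all users of a path their average level. Since $J_P^\beta$ is affine in $\beta$, the flow is still a Nash flow. The mean level is unchanged, and any upper bound on the levels still holds.

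We write $y$ for a Nash flow of the same network with all users selfish. All paths used by $y$ have the same latency $\Lambda=\mathcal L(y)$, and this value does not depend on the choice of $y$ [1].

### 2.3 Performance Metrics: Perversity Index and Price of Anarchy

Let $\mathcal C$ be a class of latencies and let $0<\bar\beta\le b\le1$. Define

$$\mathrm{PI}(\mathcal C,\bar\beta,b)=\sup\frac{\mathcal L(x)}{\Lambda}.$$

The supremum ranges over open-access series-parallel networks with latencies in $\mathcal C$ and $\Lambda>0$, over populations with levels in $[0,b]$ and mean $\bar\beta$, and over their Nash flows $x$. We write $\mathrm{PI}_2(\mathcal C,r^{\rm s})$ for the same supremum when the population has mass $r^{\rm s}$ at level $0$ and mass $r^{\rm a}=1-r^{\rm s}$ at level $1$.

The selfish *price of anarchy* is the worst-case ratio of $\Lambda$ to the minimum total latency. For $\mathrm{Poly}_p$ it equals

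$$\mathrm{PoA}(p)=\bigl(1-p(p+1)^{-(p+1)/p}\bigr)^{-1},$$

and it is attained on two parallel links [14].

### 2.4 Related Work

**Bounds for heterogeneous populations.** Chen et al. [4] bound the price of anarchy on parallel links in terms of the distribution of altruism levels. On open-access series-parallel networks, selfish users are never hurt by the presence of other types [11, 15]. The difficulty is therefore to bound the delay that altruists accept.

The closest upper bound to ours is due to Kleer and Schäfer [9, Theorem 1]. In our setting it says the following. If externalities are at most $p$ times latencies, and the levels $\beta_1<\dots<\beta_h$ have masses $r_1,\dots,r_h$, then

$$\mathcal L(x)\le\Bigl(1+p\max_j\ \beta_j\sum_{i\ge j}r_i\Bigr)\Lambda. \tag{2}$$

Their bound is tight for arbitrary bounded perturbations of the latencies. We remove the dependence on $p$ by using the fact that an altruist's perturbation comes from the derivative of a convex latency.

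**When altruism is harmless.** With open access, altruism does no harm on parallel links [3], or on serially linearly independent networks with affine latencies [15]. Harmful instances on other networks are known [3, 15, 16]. For example, Yi and Wei [16] give one on a Wheatstone network with an added direct link. Our contribution is the exact size of the worst case on series-parallel networks.

Theorem 3.1 of Hill and Brown [8], in its arXiv version, asserts that making some altruists selfish never lowers total latency on an open-access series-parallel network with polynomial latencies. Example 1 below contradicts this. Our five-edge graph also appears in [8], where one of its paths is forbidden.

**Weaker altruism and tolls.** Hill and Brown [7] study the choice of a lower altruism level as a way to limit harm. A level $\beta$ can also be read as a user's sensitivity to marginal-cost tolls [3]. Our bounds apply to those tolls whenever the sensitivities lie in $[0,1]$.

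## 3 Contribution: The Harm of Altruism under Open Access

**Theorem 1.** *Let $0<\bar\beta\le b\le1$. On open-access series-parallel networks,*

$$\mathrm{PI}(\mathrm{Conv},\bar\beta,b)=2-\frac{\bar\beta}{b},\qquad \mathrm{PI}(\mathrm{Poly},\bar\beta,b)\le1+\frac1{\mathrm e}\Bigl(1-\frac{\bar\beta}{b}\Bigr),$$

*and the second bound is an equality when $b=1$. Moreover, for $0\le r^{\rm s}<1$,*

$$\mathrm{PI}_2(\mathrm{Conv},r^{\rm s})=1+r^{\rm s},\qquad \mathrm{PI}_2(\mathrm{Poly},r^{\rm s})=1+\frac{r^{\rm s}}{\mathrm e}.$$

In contrast with (1), the two-type index increases throughout $[0,1)$. An arbitrarily small fraction of altruists can nearly double total latency. Weakening their altruism does not help in the convex worst case: the proof shows that for levels $0$ and $b$ the index is $1+r^{\rm s}$, whatever the value of $b\in(0,1]$.

At $r^{\rm s}=1$ the index is trivially $1$, so both two-type indices jump there. The jump requires unbounded steepness. The next theorem describes the behavior for each fixed degree.

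**Theorem 2.** *On open-access series-parallel networks, for every integer $p\ge1$ and every $r^{\rm s}\in[0,1]$,*

$$1+\frac{\min\{r^{\rm s},p\,r^{\rm a}\}}{3000}\ \le\ \mathrm{PI}_2(\mathrm{Poly}_p,r^{\rm s})\ \le\ 1+\min\Bigl\{\frac{r^{\rm s}}{\mathrm e},\ p\,r^{\rm a}\Bigr\}.$$

We have not optimized the constant in the lower bound. Both theorems are proved in Section 4. The upper bounds reverse the comparison made in [2] between the perversity index and the price of anarchy.

**Corollary 1.** *On open-access series-parallel networks, $\mathrm{PI}(\mathrm{Poly}_p,\bar\beta,b)<\mathrm{PoA}(p)$ for every $p\ge1$ and all $0<\bar\beta\le b\le 1$.*

*Proof.* For $p\ge2$ we have $1+1/\mathrm e<1.6<\mathrm{PoA}(2)\le\mathrm{PoA}(p)$. For $p=1$, Lemmas 1 and 2 below bound the index by $4-2\sqrt2$, which is less than $\mathrm{PoA}(1)=4/3$. ∎

Our lower bounds use the network in Figure 1.

```
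      +--- 1 --->+   +--- 3 --->+
  o --+          +-*-+          +-- d
  |   +--- 2 --->+   +--- 4 --->+   |
  +--------------- 5 -------------->+
```

**Fig. 1.** The five-edge network. The parallel pairs $\{1,2\}$ and $\{3,4\}$ are in series, and edge 5 bypasses both.

**Example 1.** Take the affine latencies

$$\ell_1(u)=\ell_3(u)=75u,\qquad \ell_2(u)=3+150u,\qquad \ell_4(u)=12,\qquad \ell_5(u)=3+10u,$$

and the edge loads

$$x=(0.08,\ 0.02,\ 0.08,\ 0.02,\ 0.9),\qquad y=\bigl(\tfrac{49}{675},\ \tfrac{11}{675},\ \tfrac4{45},\ 0,\ \tfrac{41}{45}\bigr).$$

The resulting edge costs are as follows.

| Flow | Latencies | Marginal costs |
|---|---|---|
| $x$ | $(6,6,6,12,12)$ | $(12,9,12,12,21)$ |
| $y$ | $\frac19(49,49,60,108,109)$ | $\frac19(98,71,120,108,191)$ |

At both flows, the paths $(1,3)$, $(2,3)$ and $(5)$ minimize latency, and $(2,4)$ minimizes marginal cost. Costs are affine, so the same holds at $\alpha x+(1-\alpha)y$ for $\alpha\in[0,1]$. This is therefore a Nash flow for $r^{\rm a}=0.02\alpha$, with the altruists on $(2,4)$.

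Now $\mathcal L(x)=12.12>109/9=\mathcal L(y)$. By convexity of $\mathcal L$, every $\alpha<1$ gives a total latency below $\mathcal L(x)$. Making any positive mass of the altruists in $x$ selfish thus lowers total latency, contrary to [8, Theorem 3.1]. The flow on the selfish path $(1,3)$ also falls, contrary to [8, Lemma 4.3].

## 4 Proof of Theorems 1 and 2

### 4.1 Overview

There are four steps.

1. Lemma 1 proves an inequality for a single edge, in the style of the geometric approach to the price of anarchy [5].
2. Lemma 2 extends it to networks and arbitrary populations. This is the main step of the upper bound.
3. Lemma 3 describes the equilibria of the five-edge network.
4. Lemma 4 chooses latencies on that network to obtain the lower bounds.

Call $\mu\ge0$ *valid* for a latency function $\ell$ if

$$(y-x)\bigl(\ell(x)+x\ell'(x)-\ell(y)\bigr)\le\mu\,x\,\ell(y)\qquad\text{for all real }0<x\le y\le1. \tag{3}$$

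**Lemma 1.** *The values $1$, $1/\mathrm e$ and $3-2\sqrt2$ are valid for all functions in $\mathrm{Conv}$, $\mathrm{Poly}$ and $\mathrm{Poly}_1$, respectively.*

**Lemma 2.** *Consider an open-access series-parallel network with latencies in $\mathrm{Conv}$, and suppose $\mu$ is valid for each of them. If all levels lie in $[0,b]$, where $0<b\le1$, then every Nash flow $x$ satisfies*

$$\mathcal L(x)\le\bigl(1+\mu(1-\bar\beta/b)\bigr)\Lambda.$$

The last two lemmas concern the five-edge network, with mass $r^{\rm s}\in(0,1)$ at level $0$ and mass $r^{\rm a}=1-r^{\rm s}$ at a level $b\in(0,1]$.

**Lemma 3.** *Suppose all five latencies lie in $\mathrm{Conv}$ and all but possibly $\ell_4$ are strictly increasing. Let $0<s\le r^{\rm s}$, $0<a\le r^{\rm a}$ and $s+a<1$. Put*

$$x=(s,\,a,\,s,\,a,\,1-s-a),\qquad v_e=\ell_e(x_e),\qquad \tau_e=x_e\ell_e'(x_e),$$

*and assume*

$$\begin{gathered}v_1=v_2,\qquad \tau_1\ge\tau_2,\qquad v_3\le v_4,\qquad v_3+b\tau_3=v_4+b\tau_4,\\ v_5=v_1+v_3,\qquad \tau_5=\tau_2+\tau_3.\end{gathered}\tag{4}$$

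*Then every Nash flow has edge loads $x$, and $\mathcal L(x)=v_5+a(v_4-v_3)$. Furthermore, every unit flow $f$ with $f_5<1$ gives the bound*

$$\Lambda\le\max\{\ell_5(f_5),\ M_{12}+M_{34}\}, \tag{5}$$

*where $M_{ij}=\max\{\ell_e(f_e):e\in\{i,j\},\ f_e>0\}$.*

**Lemma 4.** *There are instances satisfying the hypotheses of Lemma 3 with each of the following properties.*

*(a) For any $b\in(0,1]$, the latencies lie in $\mathrm{Conv}$ and $\mathcal L(x)/\Lambda\ge1+r^{\rm s}-\varepsilon$, for any given $\varepsilon>0$.*

*(b) For $b=1$, the latencies lie in $\mathrm{Poly}$ and $\mathcal L(x)/\Lambda\ge1+r^{\rm s}/\mathrm e-\varepsilon$, for any given $\varepsilon>0$.*

*(c) For $b=1$ and any $p\ge1$, the latencies lie in $\mathrm{Poly}_p$ and $\mathcal L(x)/\Lambda\ge1+\min\{r^{\rm s},p\,r^{\rm a}\}/3000$.*

*Proof of the theorems.* Lemmas 1 and 2 give all the upper bounds except $1+p\,r^{\rm a}$. That one is (2) for levels $0$ and $1$; see also [2, Lemma 2]. Lemma 4 gives the lower bounds, taking $r^{\rm s}=1-\bar\beta/b$ where a mean is prescribed. In the endpoint cases not covered by Lemma 4, the claimed lower bound is $1$, and a single edge attains it. ∎

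Since the equilibrium loads in Lemma 3 are unique, both theorems also hold if the index is defined using the best Nash flow of each game.

### 4.2 Proofs of Supporting Lemmas

***Proof of Lemma 1.*** For $\ell\in\mathrm{Conv}$, monotonicity and convexity bound the left side of (3) by

$$x\ell'(x)(y-x)\le x\bigl(\ell(y)-\ell(x)\bigr)\le x\ell(y).$$

Inequality (3) is linear in $\ell$, so for polynomials it suffices to treat monomials. Constants make the left side zero. For $\ell(u)=u$ and $\mu=3-2\sqrt2$, the inequality reads $2\sqrt2\,xy\le2x^2+y^2$, which is true.

For $\ell(u)=u^j$ and $\mu=1/\mathrm e$, write $y=(1+h)x$ with $h\ge0$. We must show

$$(j+1)h\le(1+h)^j(h+1/\mathrm e). \tag{6}$$

If $h\ge2/3$, then $h+1/\mathrm e\ge1$, so the right side is at least $(1+jh)(h+1/\mathrm e)\ge h+jh$.

If $h\le2/3<\mathrm e-2$, then $(1+h)^2\le1+\mathrm eh$, so the right side is at least $(1+h)^{j+2}/\mathrm e$. Put $n=j+1$. The arithmetic-geometric mean inequality, applied to $h$ and $n$ copies of $1/n$, gives

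$$(1+h)^{n+1}\ge nh\,(1+1/n)^{n+1}\ge \mathrm e\,nh.$$

This proves (6). ∎

***Proof of Lemma 2.*** We use induction over components. The flows $x$ and $y$ may send different amounts of traffic through a component, so the induction hypothesis charges a price per unit of this difference. We use one price for each sign of the difference. Both prices add under series composition. At a parallel composition, we find a single price that works for both branches.

All latencies and externalities below are evaluated at $x$ unless stated otherwise. For a component $N$, let $\phi_N(t)$ be the least cost, at level $t$, of a path between its terminals. This function is nondecreasing in $t$. It is the sum of the two children's functions in a series composition and their minimum in a parallel composition. By open access, a user of level $\beta$ who crosses $N$ incurs cost exactly $\phi_N(\beta)$ there.

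**Step 1: Ordering the users.** Fix a type. For each component $N$ we decompose that type's edge flow in $N$ into a list of weighted paths, each optimal in $N$ for the type. We require that in $N$, and in every component inside it, the listed paths crossing that component have nonincreasing externality there.

- For an edge, the list has at most one entry.
- For a parallel composition, merge the two lists by nonincreasing externality, preserving the order within each. Optimality is preserved because a branch used by the type is a cheapest branch for it.
- For a series composition, the two lists have the same total mass. Split their entries into consecutive pieces of matching masses, and concatenate the pieces in order.

Now place the final lists one after another, in increasing order of level. This divides the traffic into *groups* $i=1,\dots,K$. Group $i$ has mass $m_i>0$, level $\beta_i$ and a single path.

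Let $I_N$ be the set of groups crossing $N$. For $i\in I_N$, let $v_i^N$ and $\tau_i^N$ be the latency and externality of its path inside $N$. Then

$$v_i^N+\beta_i\tau_i^N=\phi_N(\beta_i). \tag{7}$$

For $i<j$ in $I_N$, the standard comparison of equilibrium conditions (as in [6, 9]) gives

$$\beta_i(\tau_i^N-\tau_j^N)\le v_j^N-v_i^N\le\beta_j(\tau_i^N-\tau_j^N).$$

If $\beta_i<\beta_j$, this forces $\tau_i^N\ge\tau_j^N$. If $\beta_i=\beta_j$, that inequality holds by construction. In both cases,

$$v_i^N\le v_j^N\qquad\text{and}\qquad v_i^N+b\tau_i^N\ge v_j^N+b\tau_j^N. \tag{8}$$

**Step 2: Distributing $\Lambda$.** Let $D_N$ be the least latency of a path through $N$ under $y$. We define numbers $\lambda_N$ from the top down, starting with $\Lambda$ for the whole network. In a parallel composition, both children inherit $\lambda_N$. In a series composition, split $\lambda_N$ in proportion to the children's values of $D$, giving both zero if $D_N=0$.

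By induction, $0\le\lambda_N\le D_N$, and $\lambda_N=D_N$ whenever $y$ uses $N$. In particular, for every edge,

$$0\le\lambda_e\le\ell_e(y_e),\qquad\text{and}\qquad \lambda_e=\ell_e(y_e)\ \text{ if }y_e>0. \tag{9}$$

**Step 3: The induction hypothesis.** Put $w_i=1-\beta_i/b$. For a cutoff $k\in\{0,\dots,K\}$, set

$$\rho_i(k)=\begin{cases}\beta_i/b&\text{if }i\le k,\\ 1&\text{if }i>k.\end{cases}$$

Note that $0\le1-\rho_i(k)\le w_i\le1$. Let $z_N$ be the traffic through $N$ under $y$ minus the traffic through $N$ under $x$. Define a weighted excess latency and two prices:

$$\begin{aligned}
F_N(k)&=\sum_{i\in I_N}m_i\bigl[\rho_i(k)(v_i^N-\lambda_N)-\mu w_i\lambda_N\bigr],\\
\sigma_N(t)&=\frac{\phi_N(t)-\lambda_N}{t}\qquad(0<t\le b),\\
\theta_N(k)&=\max_{i\in I_N}\Bigl\{\rho_i(k)\tau_i^N+\frac{v_i^N-\lambda_N}{b}\Bigr\}\qquad(I_N\ne\emptyset).
\end{aligned}$$

We claim that for every component $N$, every $k$ and every $t\in(0,b]$,

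$$z_N\ge0\ \Longrightarrow\ F_N(k)+\sigma_N(t)\,z_N\le0, \tag{10}$$

$$z_N<0\ \Longrightarrow\ F_N(k)+\theta_N(k)\,z_N\le0. \tag{11}$$

If $z_N<0$ then $I_N\neq\emptyset$, so (11) makes sense. The claim proves the lemma, because the whole network has $z_N=0$ and

$$F_N(0)=\mathcal L(x)-\Lambda-\mu(1-\bar\beta/b)\Lambda.$$

Observe that $F_N(k)$ is additive under both kinds of composition.

**Step 4: A single edge.** We drop the edge subscript. If $x=0$, then $F=0$ and $z=y\ge0$. Either $z=0$, or (9) gives $\sigma(t)=(\ell(0)-\ell(y))/t\le0$. So (10) holds.

Now let $x>0$, and put $v=\ell(x)$ and $\tau=x\ell'(x)$. Let $\rho$ and $w$ be the mass-weighted averages of $\rho_i(k)$ and $w_i$ over the groups on the edge. Then

$$F=\rho x(v-\lambda)-\mu wx\lambda,\qquad 0\le1-\rho\le w\le 1.$$

Suppose $z\ge0$, so that $\lambda=\ell(y)\ge v$. Since $t\le1$,

$$\sigma(t)z=\Bigl(\tau+\frac{v-\lambda}{t}\Bigr)z\le(v+\tau-\lambda)z=:Q.$$

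Convexity gives $Q\le\tau z\le x(\lambda-v)$, and (3) gives $Q\le\mu x\lambda$. Averaging these bounds with weights $\rho$ and $1-\rho$ yields

$$Q\le\rho x(\lambda-v)+(1-\rho)\mu x\lambda\le-F.$$

This proves (10).

Suppose instead that $z<0$. Then $0\le\lambda\le v$, and

$$F\le\rho x(v-\lambda),\qquad \theta\ge\rho\tau+(v-\lambda)/b.$$

If $y>0$, then $\lambda=\ell(y)$, and convexity gives $\rho x(v-\lambda)\le\rho\tau|z|$. If $y=0$, then $|z|=x$, and $\rho x(v-\lambda)\le|z|(v-\lambda)/b$ because $\rho\le1\le1/b$. In either case $F\le\theta|z|$, which is (11).

**Step 5: Series composition.** The component $N$ and its two children have the same groups and the same $z$. Both $F$ and $\sigma$ are additive, so it remains to show that $\theta$ is additive.

Write $b\,\theta_N(k)+\lambda_N=\max_{i\in I_N}H_i$. By (7),

$$H_i=\phi_N(\beta_i)\quad(i\le k),\qquad H_i=v_i^N+b\tau_i^N\ge\phi_N(b)\quad(i>k).$$

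If $I_N$ has an index above $k$, the smallest such index attains the maximum, by (8) and the monotonicity of $\phi_N$. Otherwise the largest index of $I_N$ attains it. This choice depends only on $I_N$ and $k$, so the same group attains the maximum in $N$ and in both children. Hence $\theta$ is additive, and adding the children's inequalities proves the claim for $N$.

**Step 6: Parallel composition.** Here $z$ is additive. Each child $N'$ satisfies $\sigma_{N'}\ge\sigma_N$, and also $\theta_{N'}\le\theta_N$ if $I_{N'}\ne\emptyset$. If $I_N=\emptyset$, both children have $z\ge0$, and adding their inequalities gives (10). So assume $I_N\neq\emptyset$.

Let $k'$ be the largest element of

$$\{k\}\cup\{i\in I_N:v_i^N\le\lambda_N\}.$$

By (8), each $i\in I_N$ with $k<i\le k'$ has $v_i^N\le\lambda_N$. Within $I_N$, raising the cutoff to $k'$ changes $\rho_i$ only for these groups, and can only lower it. Therefore

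$$F_N(k)\le F_N(k'),\qquad \theta_N(k')\le\theta_N(k). \tag{12}$$

Next we show that

$$\theta_N(k')\le\sigma_N(t_0)\qquad\text{for some }t_0\in(0,b]. \tag{13}$$

Let group $i$ attain the maximum defining $\theta_N(k')$.

- If $i\le k'$, then $\theta_N(k')=(\phi_N(\beta_i)-\lambda_N)/b\le\sigma_N(b)$.
- If $i>k'$ and $\beta_i>0$, then $v_i^N>\lambda_N$. Hence $\theta_N(k')\le\tau_i^N+(v_i^N-\lambda_N)/\beta_i=\sigma_N(\beta_i)$, by (7).
- If $i>k'$ and $\beta_i=0$, then $\phi_N(0)=v_i^N>\lambda_N$. Hence $\sigma_N(t)\to\infty$ as $t\to0$.

This proves (13).

Call a price $\pi$ *admissible* if $\theta_N(k')\le\pi\le\sigma_N(t')$ for some $t'\in(0,b]$. For an admissible $\pi$, each child satisfies $F_{N'}(k')+\pi z_{N'}\le0$. This follows from (10) if $z_{N'}\ge0$, and from (11) if $z_{N'}<0$. Adding the two inequalities and using (12), we obtain

$$F_N(k)+\pi z_N\le0. \tag{14}$$

If $z_N\ge0$, take $\pi=\max\{\sigma_N(t),\sigma_N(t_0)\}$. It is admissible by (13) and at least $\sigma_N(t)$, so (14) implies (10). If $z_N<0$, take $\pi=\theta_N(k')$. It is admissible by (13) and at most $\theta_N(k)$, so (14) implies (11). The induction is complete. ∎

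***Proof of Lemma 3.*** Route selfish mass $s$ on $(1,3)$, altruistic mass $a$ on $(2,4)$, and all remaining traffic on edge 5. By (4), each type takes a cheapest edge in each pair, and is indifferent between its two-edge path and edge 5. So this is a Nash flow. The altruists on $(2,4)$ have latency $v_5+v_4-v_3$, and everyone else has latency $v_5$. This gives the formula for $\mathcal L(x)$.

For (5), if $y_5\le f_5$ then $\Lambda\le\ell_5(f_5)$. Otherwise each pair contains an edge with $y_e<f_e$. These two edges form a path whose latency under $y$ is at most $M_{12}+M_{34}$.

It remains to prove uniqueness. We give a direct argument; see Milchtaich [12] for general results of this kind. Each type's edge costs are nondecreasing in the load, and strictly increasing except possibly on edge 4. Suppose two Nash flows $q,q'$ have different edge loads. We use the following observation.

> (∗) If $\{e,e'\}$ is one of the two pairs, $q'_e>q_e$ and $q'_{e'}<q_{e'}$, then no type uses $e'$ in $q$ and $e$ in $q'$.

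Indeed, that type's edge costs would satisfy

$$J_{e'}(q)\le J_e(q)\le J_e(q')\le J_{e'}(q')\le J_{e'}(q),$$

with the second or the fourth inequality strict.

After exchanging $q$ and $q'$ if necessary, one of two cases holds:

- (i) $q'_5>q_5$;
- (ii) $q'_5=q_5$, and $q'_j<q_j$ for some $j\in\{1,3\}$.

In both cases some type $T$ has more mass on edge 5 in $q'$ than in $q$. This is clear in case (i). If it failed in case (ii), each type would send the same mass through the pairs in both flows. A type whose flow on edge $j$ decreases would then violate (∗).

In each pair, $T$ uses in $q$ some edge whose load does not increase. To see this, suppose otherwise. The pair's total load does not increase, so $T$ uses just one edge $e$, whose load rises, while the load of the other edge $e'$ falls. The other type must then use $e'$ in $q$. It must also use $e$ in $q'$, because the load of $e$ rises while the mass of $T$ in the pair falls. This violates (∗).

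The two edges so found form a path $P$ that is optimal for $T$ in $q$. In case (ii), $P$ contains edge $j$. Thus the costs of $T$ satisfy

$$J_P(q')\le J_P(q)\le J_5(q)\le J_5(q').$$

The last inequality is strict in case (i), and the first is strict in case (ii). But $T$ uses edge 5 in $q'$, a contradiction. ∎

The tight instances work as follows. A few altruists take the slow edge 4, which greatly reduces the latency of edge 3. The improvement attracts a trace of traffic from edge 5. Edges 1 and 2 are so steep that this trace cancels the improvement, and the altruists' delay on edge 4 remains as a net loss. Edge 2 keeps their marginal cost low enough that they do not leave for edge 5.

***Proof of Lemma 4.*** In parts (a) and (b), write $r=r^{\rm s}$ and take $s=r$ and $a=r/n$, where $n$ is a large integer. Then $a\le r^{\rm a}$ and $x_5\ge(1-r)/2$. Limits are taken as $n\to\infty$ with $r$ and $b$ fixed.

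**(a)** Define

$$g(h)=\begin{cases}h&\text{if }h\ge1/n,\\ \mathrm e^{nh-1}/n&\text{if }h\le1/n.\end{cases}$$

This function is positive, strictly increasing, convex and continuously differentiable. Set

$$\ell_e(u)=g\bigl(v_e+\tau_e(u/x_e-1)\bigr)$$

with the following parameters.

| $e$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $v_e$ | $1$ | $1$ | $1/n$ | $n+1/n$ | $1+1/n$ |
| $\tau_e$ | $n^3$ | $n^2$ | $n^2/b$ | $(n^2-n)/b$ | $n^2+n^2/b$ |

Since every $v_e\ge1/n$, these parameters are indeed the latencies and externalities at $x$. They satisfy (4), so $\mathcal L(x)=1+1/n+r$.

Put $\eta=r/n^3$ and $\delta=br/n^2$. For large $n$,

$$f=(r-\eta,\ a-\eta,\ r+\delta,\ a-\delta-2\eta,\ x_5+2\eta)$$

is a unit flow. Substitution gives

$$\begin{gathered}\ell_1(f_1)=\ell_2(f_2)=g(0)\le1/n,\qquad \ell_3(f_3)=1+1/n,\\ \ell_4(f_4)\le\ell_4(a-\delta)=1+1/n,\qquad \ell_5(f_5)=1+\frac1n+\frac{2r(1+1/b)}{n\,x_5}.\end{gathered}$$

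By (5), $\Lambda\le1+O(1/n)$, which proves (a).

**(b)** With $c=1/\mathrm e$, take

$$\begin{gathered}\ell_1(u)=(1-c)(u/r)^{n^2},\qquad \ell_2(u)=(1-c)(u/a)^n,\\ \ell_3(u)=c\,(u/r)^n,\qquad \ell_4(u)=c\,(n+1),\qquad \ell_5(u)=(u/x_5)^n.\end{gathered}$$

Then

$$v=\bigl(1-c,\ 1-c,\ c,\ c(n+1),\ 1\bigr),\qquad \tau=\bigl((1-c)n^2,\ (1-c)n,\ cn,\ 0,\ n\bigr).$$

So (4) holds with $b=1$, and $\mathcal L(x)=1+acn=1+r/\mathrm e$.

Put $\eta=r(\ln n)/n^2$ and

$$f=(r-\eta,\ a-\eta,\ r+a-2\eta,\ 0,\ x_5+2\eta).$$

The inequality $1+h\le\mathrm e^h$ gives

$$M_{12}\le\frac1n,\qquad M_{34}\le c\Bigl(1+\frac1n\Bigr)^n\le1,\qquad \ell_5(f_5)\le\exp\Bigl(\frac{2r\ln n}{n\,x_5}\Bigr).$$

By (5), $\Lambda\le1+O((\ln n)/n)$, which proves (b).

**(c)** Take $s=\min\{r^{\rm s},p\,r^{\rm a}\}/10$ and $a=s/(20p)$. Then $s\le r^{\rm s}$, $a\le r^{\rm a}$, $s\le0.1$ and $x_5\ge0.895$. Let

$$\begin{gathered}\ell_1(u)=\ell_3(u)=(u/s)^p,\qquad \ell_2(u)=\tfrac34+\tfrac14(u/a)^p,\\ \ell_4(u)=p+1,\qquad \ell_5(u)=\tfrac34+\tfrac54(u/x_5)^p.\end{gathered}$$

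Here $v=(1,1,1,p+1,2)$ and $\tau=(p,\,p/4,\,p,\,0,\,5p/4)$. So (4) holds with $b=1$, and $\mathcal L(x)=2+ap=2+0.05s$.

Consider the unit flow

$$f=(s-0.5a,\ 0.9a,\ s+0.4a,\ 0,\ x_5+0.6a).$$

We have

$$\ell_1(f_1)\le\mathrm e^{-1/40}<0.976,\qquad \ell_2(f_2)\le0.975,\qquad \ell_3(f_3)\le\mathrm e^{1/50}<1.021,$$

so $M_{12}+M_{34}<2$. Also $0.6ap/x_5\le0.034s\le0.0034$, and $\mathrm e^h\le1+1.01h$ on $[0,0.0034]$. Hence

$$\ell_5(f_5)\le\tfrac34+\tfrac54\,\mathrm e^{0.034s}\le2+0.043s.$$

By (5),

$$\frac{\mathcal L(x)}{\Lambda}\ge\frac{2+0.05s}{2+0.043s}\ge1+\frac{s}{300},$$

which proves (c). ∎

## 5 Conclusions

On series-parallel networks, the unbounded harm found in [2] requires restricted access. With open access and altruism levels in $[0,1]$, total latency rises by a factor of at most $2$ for convex latencies, and at most $1+1/\mathrm e$ for polynomials with nonnegative coefficients. Neither constant can be lowered, even on five edges and at the best equilibrium.

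Two finer questions remain open. For a fixed degree, we have determined the two-type harm only up to an absolute constant factor. For diverse populations, we have determined the worst case given the mean level, but not the worst case for each individual distribution.
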